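# Optimal Complexity of Hartree–Fock-Like Eigenvalue Problems via Accumulated Nyström Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with an expensive matrix $B$ are needed to compute the $p$ lowest eigenpairs of $A+B$ when $A$ is cheap. Let $\|B\|\le\beta$ and let $\gamma$ be the gap above the $p$th eigenvalue. The adaptively compressed exchange method needs of order $\beta/\gamma$ block products per digit. We prove that a Nyström quasi-Newton iteration which keeps its past iterates needs only of order $\sqrt{\beta/\gamma}$, for every $A$ and $p$. With a randomized initialization, it computes all $p$ eigenvalues to accuracy $\epsilon$ in
$$O\Big(\sqrt{\beta/\max\{\gamma,\epsilon\}}\;\log (2N\beta/\epsilon)\Big)$$
block products when $\gamma,\epsilon\le\beta$. The gap may vanish. The matrix $A$ enters only through the number $N$ of its low eigenvalues, so the bound is independent of $\|A\|$ and of the dimension. A matching worst-case lower bound holds for all randomized algorithms. We also obtain a local square-root speedup for the nonlinear Hartree–Fock model.

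## 1. Introduction

This paper is concerned with the problem
$$\min_{X\in\mathbb F^{n\times p}}\ \tfrac12\operatorname{tr}(X^*HX)\quad\text{s.t.}\quad X^*X=I_p,\qquad H=A+B, \tag{1.1}$$
where $\mathbb F\in\{\mathbb R,\mathbb C\}$, $p<n$, the matrices $A$ and $B$ are Hermitian, and
$$-\beta I\preceq B\preceq 0. \tag{1.2}$$
Any Hermitian $B$ takes the form (1.2) after a multiple of the identity is moved into $A$. We regard $A$ as known, while $B$ is available only through products. The cost of a method is its number of *block products* $Z\mapsto BZ$ with $Z\in\mathbb F^{n\times p}$.

Let $\lambda_1\le\dots\le\lambda_n$ and $a_1\le\dots\le a_n$ be the eigenvalues of $H$ and $A$, and put
$$\gamma=\lambda_{p+1}-\lambda_p,\qquad N=\#\{j: a_j\le a_p+\beta\}.$$

The adaptively compressed exchange (ACE) method [11] replaces $B$ by its Nyström approximation on the current block and solves the resulting cheap eigenvalue problem. Lin and Lindsey [12] proved that its asymptotic convergence factor is at most $\beta/(\beta+\gamma)$. The resulting order $\beta/\gamma$ is sharp, since ACE is subspace iteration when $A=0$. They also proved global convergence for almost every problem and starting point, without a global rate.

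Hu, Jiang, Lin, Wen and Yuan [7] viewed the compression as a multisecant quasi-Newton model and proposed to build it from several past blocks. With two blocks, their experiments use between about 2.5 and 10 times fewer products with $B$ than ACE. Their theorem for (1.1) gives stationarity. It does not quantify the benefit of memory, and convergence to a global minimizer is left as a possibility.

General eigensolver theory does not settle these questions. Block Lanczos has square-root rates with and without a gap [14], but they depend on the spectral width of $H$, and hence on $\|A\|$. The same is true of the accelerated block method in [1]. Preconditioned methods such as LOBPCG [8] can remove this dependence. The accelerated guarantee in [18], however, concerns one vector, started within a fraction of the gap that shrinks with the condition number. Convergence of preconditioned eigensolvers from generic starting points is described as open in [3]. In convex optimization, the costs of two summands can be separated by gradient sliding [10], but (1.1) is not convex.

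### 1.1. Our contribution

- We prove that the Nyström iteration with accumulated memory has a square-root rate (Theorem 3.5). The iteration has no parameter. The estimate is nonasymptotic and applies to every starting block whose Ritz values lie below $\lambda_{p+1}$. The wanted eigenvalues may be clustered or spread arbitrarily.
- We quantify the value of memory. Restarting after $h$ steps improves the ACE count by a factor of order $h$, up to $h\approx\sqrt{\beta/\gamma}$ (Corollary 3.6).
- Our main result is the global bound stated in the abstract (Theorem 3.11). It holds for every pair $(A,B)$ and needs no initial guess.
- We show that the bound is optimal, including the factor $\log N$, for polynomial accuracy and sufficiently large $N$ (Theorem 4.2). This is a reduction to a theorem of Simchowitz, El Alaoui and Recht [19].

The proof of Theorem 3.5 combines descent with orthogonality, as in Nemirovski's analysis of subspace methods for convex functions [15]. The new ingredient is a log-determinant inequality (Lemma 3.4). It takes the place of convexity and is insensitive to the spread of the spectrum. The initialization uses the preconditioned Lanczos idea of [17, 13, 5], and its last step is a form of level shifting [16].

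Throughout, arithmetic is exact, cheap subproblems are solved exactly, and work that does not involve $B$ is not counted.

### 1.2. Applications to electronic structure calculation

Problem (1.1) is a Hartree–Fock-like equation with the density matrix frozen. Here $B$ is the Fock exchange operator, whose application can take over 95% of the running time. Under mesh refinement $\|A\|$ diverges while $\|B\|$ stays bounded [12]. Our bound is uniform in the plane-wave cutoff and covers metallic systems, where $\gamma$ is essentially zero.

### 1.3. Organization

Section 2 states the algorithms and section 3 analyzes them. Section 4 contains the lower bound. Section 5 treats electronic structure, including the nonlinear model.

### 1.4. Notation

A scalar $t$ in a matrix expression means $tI$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\operatorname{orth}(Z)$ for an orthonormal basis of $\operatorname{span}Z$. The phrase "$M\preceq t$ on $\mathcal X$" means that $x^*Mx\le t\|x\|^2$ for all $x\in\mathcal X$.

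If $X^*X=I_p$, the Ritz values $\vartheta_1(X)\le\dots\le\vartheta_p(X)$ are the eigenvalues of $X^*HX$. They satisfy $\vartheta_i(X)\ge\lambda_i$. We call $X$ *$\epsilon$-accurate* if $\vartheta_i(X)\le\lambda_i+\epsilon$ for all $i\le p$.

## 2. An accumulated Nyström approach

### 2.1. The Nyström subproblem

For a subspace $\mathcal V$ with basis matrix $V$, define
$$B[\mathcal V]=BV(V^*BV)^\dagger(BV)^*,\qquad E[\mathcal V]=B[\mathcal V]-B .$$
The following Schur complement facts are standard; compare [12, section 4].

**Lemma 2.1.** *Let $E=E[\mathcal V]$. Then*
$$z^*Ez=\min_{v\in\mathcal V}\,(z-v)^*(-B)(z-v). \tag{2.1}$$
*In particular, $0\preceq E\preceq\beta$ and $E\mathcal V=0$. Moreover, for every matrix $X$,*
$$E[\mathcal V+\operatorname{span}X]=E-EX(X^*EX)^\dagger X^*E. \tag{2.2}$$

*Proof.* With $L=(-B)^{1/2}$ we have $E=L(I-P)L$, where $P$ is the orthogonal projector onto $L\mathcal V$. This gives (2.1). Hence the quadratic form of the left side of (2.2) is $\min_c(z-Xc)^*E(z-Xc)$. Now apply (2.1) with $E$ in place of $-B$. ∎

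**Algorithm 1** (accumulated Nyström iteration).

Input $X^0$ with $(X^0)^*X^0=I_p$. Compute $BX^0$ and set $\mathcal V_0=\operatorname{span}X^0$. For $k=1,2,\dots$:

1. Let $X^k$ consist of orthonormal eigenvectors for the $p$ smallest eigenvalues of $H_{k-1}:=A+B[\mathcal V_{k-1}]$.
2. Compute $BX^k$ and set $\mathcal V_k=\mathcal V_{k-1}+\operatorname{span}X^k$.

Each step costs one block product. This is the model of [7, sections 2.3 and 4] with all blocks retained and no regularization. Retaining only $X^k$ gives ACE.

### 2.2. Construction of the initial block

Here and in section 3.2 we rescale so that $\beta=1$. For a level $\sigma\in[a_p-1,a_p]$, set
$$K_\sigma=\max\{A-\sigma,1\},\qquad S_\sigma=K_\sigma^{-1/2}(\sigma-H)K_\sigma^{-1/2},$$
where the maximum is applied to the eigenvalues. If $Q^*S_\sigma Q\succeq0$, then $H\preceq\sigma$ on $\operatorname{span}(K_\sigma^{-1/2}Q)$.

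Let $\Pi$ be the spectral projector of $A$ for $(-\infty,a_p+1]$. Its rank is $N\ge p$. For $\mu,\delta\in(0,1]$, define the random subspace
$$\mathcal K(\sigma,\mu,\delta)=\operatorname{span}\{G,S_\sigma G,\dots,S_\sigma^qG\},\qquad q=\Big\lceil \frac{9}{\sqrt\mu}\log_2\frac{2N}{\mu\delta}\Big\rceil .$$
Here $G=\Pi G_0$, and $G_0$ is an $n\times p$ standard Gaussian matrix over $\mathbb F$, drawn afresh each time. Rayleigh–Ritz for $S_\sigma$ on this subspace costs $q+1$ block products. *Leading* Ritz vectors are those with the largest Ritz values.

**Algorithm 2** (global method).

Input $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\gamma_0\in[0,\min\{\gamma,1\}]$. The choice $\gamma_0=0$ is allowed.

1. Set $\eta=\gamma_0/2$ if $\gamma_0>\epsilon$, and $\eta=\epsilon/40$ otherwise. Set $\sigma=a_p$ and $w=1$. Let $X$ consist of the $p$ lowest eigenvectors of $A$.
2. *Level search.* While $w>\eta$:
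   - Put $\sigma'=\sigma-w/3$. Let $Q$ hold the $p$ leading Ritz vectors of $S_{\sigma'}$ on $\mathcal K(\sigma',w/12,\delta w/6)$.
   - If $Q^*S_{\sigma'}Q\succeq0$, set $\sigma=\sigma'$ and $X=\operatorname{orth}(K_\sigma^{-1/2}Q)$.
   - Replace $w$ by $2w/3$.
3. *Regularization.* If $\gamma_0>\epsilon$, set $A'=A$ and $X^0=X$. Otherwise, let $Q_0$ hold the $p$ leading Ritz vectors of $S_\sigma$ on $\mathcal K(\sigma,\eta,\delta/2)+\operatorname{span}(K_\sigma^{1/2}X)$, and set
$$Q=\operatorname{orth}\big((I+S_\sigma)Q_0\big),\quad A'=A-13\eta\,K_\sigma^{1/2}QQ^*K_\sigma^{1/2},\quad X^0=\operatorname{orth}(K_\sigma^{-1/2}Q).$$
4. Run Algorithm 1 for $(A',B)$ from $X^0$ for $2+\lceil4\eta^{-1/2}\log_2(40p/(\eta\epsilon))\rceil$ steps. Return the last block.

## 3. Convergence analysis

### 3.1. Accelerated convergence

We first analyze Algorithm 1, for general $\beta>0$.

**Assumption 3.1.** The starting block satisfies $\omega:=\lambda_{p+1}-\vartheta_p(X^0)>0$.

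**Remark 3.2.** The assumption implies $\gamma\ge\omega$. It cannot be relaxed to $\omega\ge0$. Indeed, if $A=0$ and $B\prec0$, the eigenvectors for $\lambda_1,\dots,\lambda_{p-1},\lambda_{p+1}$ span a fixed point of Algorithm 1.

Write $E_k=E[\mathcal V_k]$, so that $H_k=H+E_k$. Since $E_k\succeq0$ and $E_kX^k=0$, the minimax principle gives
$$\lambda_i\le\vartheta_i(X^{k+1})\le\lambda_i(H_k)\le\vartheta_i(X^k),\qquad i\le p,\ k\ge0. \tag{3.1}$$

Let $HU=U\Lambda$, with $U^*U=I_p$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Put
$$\Gamma=\lambda_{p+1}-\Lambda\succeq\gamma,\qquad \Omega_k=\lambda_{p+1}-(X^k)^*HX^k\succeq\omega .$$
We measure the error of the iterate and the error of the model by
$$\phi_k=\log\det\Gamma-\log\det\Omega_k,\qquad d_k=\Delta_k+\operatorname{tr}(U^*E_kU),$$
where $\Delta_k=\sum_{i\le p}(\lambda_i(H_k)-\lambda_i)$. Both sequences are nonnegative and nonincreasing, by (3.1) and (2.2). Ky Fan's principle gives $\Delta_k\le\operatorname{tr}(U^*E_kU)$, so
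$$2\Delta_k\le d_k\le2\operatorname{tr}(U^*E_kU). \tag{3.2}$$

**Lemma 3.3.** *Under Assumption 3.1, $d_k\le2\beta\phi_k$ for all $k\ge0$.*

*Proof.* Let $C=U^*X^k$. From $\lambda_{p+1}-H\preceq U\Gamma U^*$ we obtain
$$0\prec\Omega_k\preceq C^*\Gamma C. \tag{3.3}$$
Thus $C$ is invertible, and
$$\phi_k\ge-\log\det(C^*C)\ge p-\|C\|_F^2=\|U-X^kC^*\|_F^2 .$$
By (2.1), $\operatorname{tr}(U^*E_kU)\le\beta\|U-X^kC^*\|_F^2$. The claim follows from (3.2). ∎

The next lemma is the source of the acceleration. It says that a step which improves the iterate only a little must improve the model a lot.

**Lemma 3.4.** *Let Assumption 3.1 hold and put $\ell=1+\log(1+\gamma/\omega)$. Then, for $k\ge1$,*
$$\phi_k^2\le\frac{2\ell^2}{\gamma}\,(d_{k-1}-d_k)(\phi_{k-1}-\phi_k).$$

*Proof.* Abbreviate $X=X^k$, $E=E_{k-1}$, $\Omega=\Omega_k$, $C=U^*X$ and $R=X^*EX$. By construction, $(H+E)X=X\Theta$, where $\Theta$ holds the $p$ smallest eigenvalues of $H_{k-1}$. Hence $\lambda_{p+1}-\Theta=\Omega-R$.

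Put $P=U^*EX(R^\dagger)^{1/2}$. Since $E\succeq0$, we have $\ker R\subset\ker(EX)$, and therefore $U^*EX=PR^{1/2}$.

*The two decrements.* By (2.2), $\operatorname{tr}(U^*(E_{k-1}-E_k)U)=\|P\|_F^2$. By (3.1),
$$\Delta_{k-1}-\Delta_k\ge\operatorname{tr}\Theta-\operatorname{tr}(X^*HX)=\operatorname{tr}R.$$
Adding these gives
$$d_{k-1}-d_k\ge\|P\|_F^2+\operatorname{tr}R. \tag{3.4}$$
Also by (3.1), $\Omega-R\succ0$ and $\det(\Omega-R)\ge\det\Omega_{k-1}$. Consequently,
$$\phi_{k-1}-\phi_k\ge-\log\det(I-\Omega^{-1/2}R\,\Omega^{-1/2})\ge\|R^{1/2}\Omega^{-1/2}\|_F^2. \tag{3.5}$$

*A Sylvester equation.* Multiply $(\lambda_{p+1}-H)X=X(\Omega-R)+EX$ by $U^*$ to get
$$F:=\Gamma C-C\Omega=(P-CR^{1/2})R^{1/2}.$$
Since $\|C\|\le1$, the inequality $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ together with (3.4) and (3.5) yields
$$\|F\Omega^{-1/2}\|_*^2\le2(d_{k-1}-d_k)(\phi_{k-1}-\phi_k). \tag{3.6}$$

*Recovering $\phi_k$ from $F$.* For $t\ge0$,
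$$(\Gamma+t)^{-1}F(\Omega+t)^{-1}=C(\Omega+t)^{-1}-(\Gamma+t)^{-1}C .$$
Multiply on the right by $C^{-1}$ and take traces. With $J=\Omega^{1/2}C^{-1}\Gamma^{-1/2}$, the result is
$$\operatorname{tr}(\Omega+t)^{-1}-\operatorname{tr}(\Gamma+t)^{-1}
=\operatorname{tr}\!\Big(F\Omega^{-1/2}\,(\Omega+t)^{-1}\,J\,\Gamma^{1/2}(\Gamma+t)^{-1}\Big).$$
The integral of the left side over $(0,\infty)$ is $\phi_k$. On the right, $\|J\|\le1$ by (3.3), and
$$\|(\Omega+t)^{-1}\|\le\frac1{\omega+t},\qquad \|\Gamma^{1/2}(\Gamma+t)^{-1}\|\le\min\Big\{\frac1{\sqrt\gamma},\frac1{2\sqrt t}\Big\}.$$
It follows that
$$\phi_k\le\|F\Omega^{-1/2}\|_*\left(\int_0^\gamma\frac{dt}{\sqrt\gamma\,(\omega+t)}+\int_\gamma^\infty\frac{dt}{2t^{3/2}}\right)=\frac{\ell}{\sqrt\gamma}\,\|F\Omega^{-1/2}\|_* .$$
Combining this with (3.6) proves the lemma. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold and define*
$$\nu=\frac{\sqrt{\gamma/\beta}}{2\,(1+\log(1+\gamma/\omega))}.$$
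*Then $\nu\ge\frac14\sqrt{\omega/\beta}$, and Algorithm 1 satisfies, for all $k\ge0$,*
$$\frac\gamma2\big\|X^{k+2}(X^{k+2})^*-UU^*\big\|_F^2\le\sum_{i=1}^p\big(\vartheta_i(X^{k+2})-\lambda_i\big)\le\frac{p\beta\log(1+\beta/\omega)}{(1+\nu)^{k}} .$$

*Proof.* The bound on $\nu$ follows from $1+\log(1+x)\le2\sqrt x$ for $x\ge1$.

Set $L_k=\sqrt{d_k\phi_k/(2\beta)}$. Lemma 3.3 and (3.2) give
$$\Delta_k/\beta\le L_k\le\phi_k. \tag{3.7}$$
By the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$\sqrt{d_{k-1}\phi_{k-1}}\ge\sqrt{d_k\phi_k}+\sqrt{(d_{k-1}-d_k)(\phi_{k-1}-\phi_k)}. \tag{3.8}$$
Lemma 3.4 bounds the last term below by $\sqrt{2\beta}\,\nu\phi_k$. Thus
$$L_{k-1}\ge L_k+\nu\phi_k\ge(1+\nu)L_k.$$

Next, $\vartheta_i(X^1)\le\lambda_i(H_0)\le\lambda_i+\beta$, so
$$L_1\le\phi_1=\sum_{i=1}^p\log\Big(1+\frac{\vartheta_i(X^1)-\lambda_i}{\lambda_{p+1}-\vartheta_i(X^1)}\Big)\le p\log(1+\beta/\omega).$$
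By (3.1) and (3.7), the sum in the theorem is at most $\Delta_{k+1}\le\beta(1+\nu)^{-k}L_1$. This proves the right inequality.

The same sum equals $\operatorname{tr}(\Gamma-\Omega_{k+2})$. By (3.3) it is at least $\gamma(p-\|U^*X^{k+2}\|_F^2)$, which is the left inequality. ∎

**Corollary 3.6.** *Under Assumption 3.1, $\phi_h\le(1+h^2\nu^2)^{-1/2}\phi_0$ for every $h\ge1$.*

*Proof.* Take square roots in Lemma 3.4, sum over $k=1,\dots,h$, and apply Cauchy–Schwarz. This gives
$$\sqrt{2\beta}\,h\nu\phi_h\le\sqrt{d_0(\phi_0-\phi_h)}.$$
By Lemma 3.3, $h^2\nu^2\phi_h^2\le\phi_0(\phi_0-\phi_h)\le\phi_0^2-\phi_h^2$. ∎

Restarting from $X^h$ does not decrease $\omega$. For $h\le1/\nu$, the restarted method therefore gains a digit in $\phi$ with $O(1/(h\nu^2))$ block products. When $\omega\ge\gamma/2$, this count is $O(\beta/(h\gamma))$. The case $h=1$ is a nonasymptotic bound for ACE. A related role of memory in convex subspace methods is studied in [9].

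### 3.2. Global convergence

We now analyze Algorithm 2, with $\beta=1$. Fix $\sigma\in[a_p-1,a_p]$ and drop it from the notation. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of
$$S=-K^{-1}(A-\sigma)-K^{-1/2}BK^{-1/2}.$$
We have $K\succeq1$ and $K\succeq A-\sigma$, with $K=A-\sigma$ on the range of $I-\Pi$. Hence
$$S\succeq-1,\qquad \|K\Pi\|\le2,\qquad (I-\Pi)(I+S)=-(I-\Pi)K^{-1/2}BK^{-1/2}. \tag{3.9}$$

**Lemma 3.7.** *Let $B'$ be Hermitian with $\|B'\|\le b$, and let $\mu>0$. If $\lambda_i(A+B')\le\sigma-(1+b)\mu$, then the $i$th largest eigenvalue of $K^{-1/2}(\sigma-A-B')K^{-1/2}$ is at least $\mu$.*

*Proof.* Let $M$ equal $\sqrt{1+\mu}$ on the eigenspaces of $A$ above $\sigma$, and $1$ on the others. Since $K\preceq\max\{A-\sigma,0\}+1$,
$$A-\sigma+\mu K\preceq M(A-\sigma+\mu)M.$$
Since $\|M^{-1}\|\le 1$ and $\|M^{-1}-I\|\le\mu/2$, we also have $M^{-1}B'M^{-1}\preceq B'+\mu b$. Therefore
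$$A+B'-\sigma+\mu K\preceq M\big(A+B'-\sigma+(1+b)\mu\big)M .$$
The right side is negative semidefinite on a subspace of dimension $i$, and so is the left side. A congruence with $K^{-1/2}$ finishes the proof. ∎

**Lemma 3.8.** *Let $\mathcal K=\mathcal K(\sigma,\mu,\delta)$. Each of the following statements holds with probability at least $1-\delta$.*

*(a) If $s_p\ge2\mu$, then $S\succeq0$ on a $p$-dimensional subspace of $\mathcal K$.*

*(b) If $s_{p+1}\le\mu$, and $Q_0$ holds the $p$ leading Ritz vectors of $S$ on any subspace $\mathcal K'\supset\mathcal K$, then $S\preceq3\mu$ on $(\operatorname{span}Q_0)^\perp$.*

*Proof.* *The starting block.* Let $SW=W\Sigma$, where $W$ has $r\le p$ orthonormal columns and $\Sigma\succeq\mu$ is diagonal. The last identity in (3.9) gives $\|(I-\Pi)W\|\le1/(1+\mu)$, so $W^*\Pi W\succeq\mu/2$.

Let $G_r$ be the first $r$ columns of $G$. Then $W^*G_r=(W^*\Pi W)^{1/2}G'$, where $G'$ is an $r\times r$ standard Gaussian matrix. The norm of each row of $(G')^{-1}$ is distributed as $1/|g|$ for a standard scalar Gaussian $g$, and $\Pr(|g|\le t)\le t$. Thus $\|(G')^{-1}\|\le2p^{3/2}/\delta$ except with probability $\delta/2$. By Markov's inequality, $\|G\|_F^2\le2Np/\delta$ except with probability $\delta/2$. Outside these events, $Z=G_r(W^*G_r)^{-1}$ satisfies
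$$W^*Z=I_r,\qquad\|Z\|\le\chi:=4N^3/(\delta^2\mu).$$

*The filter.* Let $T_q$ be the Chebyshev polynomial of degree $q$, and put $\psi(s)=T_q\big(\frac{2s+1-\mu}{1+\mu}\big)$. Then $|\psi|\le1$ on $[-1,\mu]$. On $[\mu,\infty)$, the function $\psi$ is increasing and $\psi(s)\ge s$. The choice of $q$ ensures
$$\psi(2\mu)\ge\tfrac12(1+\sqrt\mu)^q\ge\tfrac12\Big(\frac{2N}{\mu\delta}\Big)^9\ge\frac{16p\chi^2}{\mu^3}.$$

*Proof of (a).* Let $W$ hold the $p$ leading eigenvectors. For $c\ne0$, the vector $y=\psi(S)Zc$ lies in $\mathcal K$. Expanding it in eigenvectors of $S$ gives
$$y^*Sy\ge\big(2\mu\,\psi(2\mu)^2-\chi^2\big)\|c\|^2>0 .$$

*Proof of (b).* Let $W$ hold all eigenvectors with eigenvalue above $\mu$. If there are none, the claim is trivial. Consider a column $u$ of $W$ with eigenvalue $s>2\mu$, and let $z$ be the corresponding column of $Z$. Then
$$y:=\psi(S)z/\psi(s)=u+e\in\mathcal K,\qquad W^*e=0,\qquad \|Se\|\le\|e\|\le\chi/\psi(s).$$

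Let $Q_1$ hold the remaining Ritz vectors on $\mathcal K'$. Their Ritz values $\Sigma_1$ satisfy $\Sigma_1\preceq s_{p+1}\le\mu$. Because $y\in\mathcal K'$, we have $(\Sigma_1-s)Q_1^*y=Q_1^*(S-s)e$. It follows that
$$\|(I-Q_0Q_0^*)u\|\le\|e\|+\|Q_1^*y\|\le\Big(1+\frac{1+s}{s-\mu}\Big)\|e\|\le\frac{4\chi}{\mu\,\psi(s)} .$$
Hence every unit vector $v\perp\operatorname{span}Q_0$ satisfies
$$v^*Sv\le2\mu+\sum_{s_i>2\mu}\frac{16\chi^2s_i}{\mu^2\psi(s_i)^2}\le2\mu+\frac{16p\chi^2}{\mu^2\psi(2\mu)}\le3\mu .\qquad∎$$

**Lemma 3.9.** *Step 2 of Algorithm 2 uses $O(\eta^{-1/2}\log(N/(\eta\delta)))$ block products. With probability at least $1-\delta/2$, it ends with $\vartheta_p(X)\le\sigma\le\lambda_p+\eta$.*

*Proof.* The successive values of $w$ sum to less than $3$. So all levels lie in $[a_p-1,a_p]$, and the failure probabilities $\delta w/6$ sum to less than $\delta/2$. The cost bound follows by summing a geometric series.

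We show that $\vartheta_p(X)\le\sigma\le\lambda_p+w$ is an invariant. It holds initially by (1.2), and it is clearly preserved when the test succeeds.

Suppose that $\lambda_p\le\sigma'-w/3$. Lemma 3.7, applied at level $\sigma'$, gives $s_p\ge w/6$. By Lemma 3.8(a), the test then succeeds outside the failure event. Thus an unsuccessful test implies $\sigma<\lambda_p+2w/3$, and the invariant is again preserved. ∎

When $\gamma$ is small, Step 3 opens a gap by a small perturbation of the cheap matrix.

**Lemma 3.10.** *Suppose that $\gamma_0\le\epsilon$ and $\vartheta_p(X)\le\sigma\le\lambda_p+\eta$. With probability at least $1-\delta/2$, the matrix $H'=A'+B$ and the block $X^0$ of Step 3 satisfy*
$$0\preceq H-H'\preceq39\eta,\qquad \lambda_{p+1}(H')>\sigma-12\eta,\qquad (X^0)^*H'X^0\preceq\sigma-13\eta .$$

*Proof.* We have $K^{1/2}(S-\eta)K^{1/2}\preceq\sigma-\eta-H\preceq\lambda_p-H$, so $s_{p+1}\le\eta$. By Lemma 3.8(b), we may assume that $S\preceq3\eta$ on $(\operatorname{span}Q_0)^\perp$. Moreover, $S\succeq0$ on $\operatorname{span}(K^{1/2}X)$, and hence on $\operatorname{span}Q_0$.

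Both properties pass to $Q$, by the inequality
$$(1+s)^2(s-t)\ge(1+t)^2(s-t),\qquad s,t\ge-1. \tag{3.10}$$
To see this, let $y=(I+S)z$ with $z\in\operatorname{span}Q_0$. Then $\|y\|\ge\|z\|$, so $Q$ has $p$ columns. Taking $t=0$ in (3.10) gives $y^*Sy\ge z^*Sz\ge0$. If $v\perp\operatorname{span}Q$, then $(I+S)v\perp\operatorname{span}Q_0$, so $v^*(I+S)^2(S-3\eta)v\le0$. Taking $t=3\eta$ gives $v^*(S-3\eta)v\le0$.

For the same $y$ and $z$, (3.9) gives
$$\|K^{1/2}y\|^2=\|K^{1/2}\Pi y\|^2+\|(I-\Pi)BK^{-1/2}z\|^2\le3\|y\|^2 .$$
Thus $\|K^{1/2}Q\|^2\le3$, which proves the first claim. In particular, $\|H'-A\|\le1+39\eta\le2$.

Now consider
$$S':=K^{-1/2}(\sigma-H')K^{-1/2}=S+13\eta\, QQ^*.$$
Since $S'\preceq 3\eta$ on $(\operatorname{span}Q)^\perp$, its $(p+1)$st largest eigenvalue is at most $3\eta$. The contrapositive of Lemma 3.7, with $b=2$ and $\mu=4\eta$, gives the second claim.

Finally, let $x=K^{-1/2}y$ with $y\in\operatorname{span}Q$. Then $x^*(\sigma-H')x=y^*S'y\ge13\eta\|y\|^2\ge13\eta\|x\|^2$, which is the third claim. ∎

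We state the main result in the original scale.

**Theorem 3.11.** *Let $A$ be any Hermitian matrix and let $B$ satisfy (1.2). Let $0<\epsilon\le\beta$, $0<\delta\le\frac12$ and $0\le\gamma_0\le\min\{\gamma,\beta\}$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-accurate block. It uses at most*
$$C\sqrt{\frac{\beta}{\max\{\gamma_0,\epsilon\}}}\;\log\frac{N\beta}{\epsilon\delta}$$
*block products, where $C$ is an absolute constant.*

*Proof.* Take $\beta=1$, and assume that the conclusions of Lemma 3.9 and, when it applies, Lemma 3.10 hold. Put $H'=A'+B$.

If $\gamma_0>\epsilon$, then $H'=H$ and $\lambda_{p+1}-\vartheta_p(X^0)\ge\gamma-\eta\ge\eta$. Otherwise Lemma 3.10 applies. In both cases $0\preceq H-H'\preceq39\epsilon/40$, and Assumption 3.1 holds for $(A',B)$ with $\omega\ge\eta$.

Apply Theorem 3.5, using $1+\nu\ge2^{\sqrt\eta/4}$ and $\log(1+1/\omega)\le1/\eta$. After Step 4, the $i$th Ritz value of $H'$ is at most $\lambda_i(H')+\epsilon/40\le\lambda_i+\epsilon/40$. The $i$th Ritz value of $H$ is therefore at most $\lambda_i+\epsilon$.

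Since $p\le N$ and $\eta\ge\max\{\gamma_0,\epsilon\}/40$, each of Steps 2–4 obeys the stated cost bound. ∎

**Remark 3.12.** The gap need not be known in order to benefit from it. Given a budget of block products, spend half on the level search and half on Algorithm 1 for $(A,B)$. If $\epsilon\le\gamma\le\beta$, the same proof gives $\epsilon$-accuracy once the budget exceeds a constant times $\sqrt{\beta/\gamma}\,\log(N\beta/(\epsilon\delta))$.

## 4. A matching lower bound

In this section $\mathbb F=\mathbb R$, and we count single matrix-vector products. Algorithms may be randomized and adaptive, and may compute anything from $A$.

**Theorem 4.1** ([19, Theorem 1, Proposition 2.1 and Theorem 2.2]). *There are constants $c_1,c_2>0$ with the following property. Let $r\ge1$, $g\in(0,\frac12]$ and $m\ge m_0$, where $m_0>r$ is polynomial in $r$ and $1/g$. There is a random symmetric $m\times m$ matrix $T$, with eigenvalues $t_1\ge\dots\ge t_m$, such that*
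$$\|T\|\le6,\qquad t_r\ge\tfrac12,\qquad t_r\ge g+\max_{i>r}|t_i|. \tag{4.1}$$
*An algorithm making at most $c_1r\,g^{-1/2}\log m$ products with $T$ has probability at most $\exp(-m^{c_2})$ of finding an orthonormal $V\in\mathbb R^{m\times r}$ with $\operatorname{tr}(V^\top|T|V)\ge(1-g/12)\sum_{i\le r}t_i$.*

Properties (4.1) come from the construction in [19]. There $T=W+\zeta P$, where $W$ is a Wigner matrix, $P$ is a rank-$r$ orthogonal projector, and $\zeta>1$ solves $\zeta+\zeta^{-1}=2/(1-g)$. The matrix is conditioned on $t_r\ge\|W\|+g/(1-g)$ and $t_1\le3/(1-g)$. Weyl's inequalities give $|t_i|\le\|W\|$ for $i>r$ and $t_r\ge\zeta-\|W\|$, and (4.1) follows.

**Theorem 4.2.** *Fix a symmetric $A$ and $0<\gamma_0\le\beta/1152$. Let $m$ be the number of indices $j$ with $|a_j-a_p|\le\beta/4$, and let $r$ be the number of those with $j\le p$. Suppose that $m\ge m_0$, where $m_0$ corresponds to $r$ and $g=576\gamma_0/\beta$.*

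*Suppose that an algorithm returns a $\gamma_0$-accurate block with probability at least $\frac12$ for every $B$ satisfying (1.2) and $\gamma\ge\gamma_0$. Then its worst-case number of products with $B$ is at least*
$$\frac{c_1}{24}\,r\sqrt{\beta/\gamma_0}\,\log m .$$

*Proof.* Split $\mathbb R^n=\mathcal L\oplus\mathcal W\oplus\mathcal H$ into the spectral subspaces of $A$ below, inside and above $[a_p-\beta/4,a_p+\beta/4]$. Set $B=-\beta$ on $\mathcal L$ and $B=0$ on $\mathcal H$. On $\mathcal W$, choose $B$ so that
$$H|_{\mathcal W}=a_p-\beta/2-\beta T/24 .$$
Then (1.2) holds, and one product with $B$ costs one product with $T$.

The spectrum of $H|_{\mathcal W}$ lies in $[a_p-3\beta/4,a_p-\beta/4]$, strictly between those of $H|_{\mathcal L}$ and $H|_{\mathcal H}$. Since $\dim\mathcal L=p-r$, we have $\lambda_{p-r+i}=a_p-\beta/2-\beta t_i/24$. In particular, $\gamma\ge\beta g/24\ge\gamma_0$.

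Let $X$ be $\gamma_0$-accurate, and choose an $r$-dimensional subspace $\mathcal X$ of $\operatorname{span}X\cap\mathcal L^\perp$. By interlacing, the $i$th Ritz value of $H$ on $\mathcal X$ is at most $\lambda_{p-r+i}+\gamma_0<a_p$. Because $H\succ a_p$ on $\mathcal H$, projection onto $\mathcal W$ is injective on $\mathcal X$ and does not increase Rayleigh quotients there.

Let $V$ be an orthonormal basis of the projected subspace. It is computed without further products. By the minimax principle and (4.1),
$$\operatorname{tr}(V^\top|T|V)\ge\operatorname{tr}(V^\top TV)\ge\sum_{i\le r}t_i-\frac{rg}{24}\ge\Big(1-\frac g{12}\Big)\sum_{i\le r}t_i .$$
Since $\exp(-m^{c_2})<\frac12$, the result follows from Theorem 4.1. ∎

If $a_p-a_1\le\beta/4$, then $r=p$. Theorems 3.11 and 4.2 then agree up to a constant factor whenever $\epsilon\le\gamma_0$ and $N\beta/(\epsilon\delta)$ is at most a fixed power of $m$. Taking $\gamma_0=\epsilon$ in Theorem 4.2 shows that the gap-free bound is optimal in the same sense.

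## 5. Electronic structure calculation

### 5.1. Frozen density matrix

In a plane-wave basis, $A$ is the sum of a kinetic energy matrix and a potential. Let $l_1\le l_2\le\cdots$ be the eigenvalues of the continuous kinetic energy operator on the cell, and suppose that the potential has norm at most $v$. Weyl's inequality gives
$$N\le\#\{j:l_j\le l_p+\beta+2v\}.$$
The right side does not depend on the cutoff. Thus Theorem 3.11 bounds the number of exchange applications uniformly in the discretization, with or without a band gap.

### 5.2. The nonlinear model

The same mechanism applies locally to the full Hartree–Fock energy. On the manifold of rank-$p$ orthogonal projectors $D=XX^*$, this energy has the form
$$f(D)=g(D)+\langle D,\mathcal BD\rangle .$$
Here $g$ is the cheap Kohn–Sham part, and $\mathcal B$ is a multiple of the exchange tensor [7, section 5.1]. We regard $\mathcal B$ as a self-adjoint operator on the real Euclidean space of Hermitian matrices. It is negative semidefinite when the interaction kernel is pointwise nonnegative.

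**Assumption 5.1.** The function $g$ is $C^2$ and $\mathcal B\preceq0$. The point $D_*$ is a local minimizer of $f$ with positive definite Riemannian Hessian. The number $\kappa>0$ satisfies $-2\langle\xi,\mathcal B\xi\rangle\le\kappa\langle\xi,\operatorname{Hess}f(D_*)[\xi]\rangle$ for all tangent vectors $\xi$ at $D_*$.

For the smallest such $\kappa$, the outer iteration that freezes the exchange matrix has linearized convergence factor $\kappa/(1+\kappa)$. We instead compress $\mathcal B$ on the past density matrices. For a neighborhood $\mathcal U$ of $D_*$ in the manifold, let
$$D^k\in\operatorname*{arg\,min}_{D\in\mathcal U}\ g(D)+\big\langle D,\mathcal B[\operatorname{span}\{D^0,\dots,D^{k-1}\}]\,D\big\rangle. \tag{5.1}$$
Each step forms one full exchange matrix $\mathcal BD^k$, as in codes based on atomic orbitals. Nyström approximations of the exchange kernel are also used in the quasi-Newton method of [6].

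**Theorem 5.2.** *Let Assumption 5.1 hold and put $\nu=(8\kappa)^{-1/2}$. There is a compact neighborhood $\mathcal U$ of $D_*$ such that, for $D^0$ sufficiently close to $D_*$, iteration (5.1) satisfies*
$$f(D^{k+1})-f(D_*)\le\nu^{-1}(1+\nu)^{-k}\big(f(D^0)-f(D_*)\big),\qquad k\ge0 .$$

*Proof.* Write $\phi(D)=f(D)-f(D_*)$, and let $\xi(D)$ be the tangential part of $D_*-D$ at $D$. By Taylor's theorem, $\phi(D)$ is comparable to $\|D-D_*\|_F^2$ near $D_*$, and $-\langle\operatorname{grad}f(D),\xi(D)\rangle=(2+o(1))\phi(D)$. We can therefore choose $\mathcal U$ and $c>0$ so that, on $\mathcal U$, the function $\phi$ is positive except at $D_*$ and
$$-\langle\operatorname{grad}f,\xi\rangle\ge\tfrac32\phi,\qquad\|D_*-D-\xi\|_F\le c\phi,\qquad-\langle D-D_*,\mathcal B(D-D_*)\rangle\le2\kappa\phi. \tag{5.2}$$

Let $\mathcal E_k=\mathcal B[\operatorname{span}\{D^0,\dots,D^k\}]-\mathcal B$. Set $\phi_k=\phi(D^k)$ and $d_k=\langle D_*,\mathcal E_kD_*\rangle$. By (2.1) and (5.2), $d_k\le2\kappa\phi_k$.

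The objective in (5.1) is $f(D)+\langle D,\mathcal E_{k-1}D\rangle$. Comparing its values at $D^k$ and $D^{k-1}$ gives
$$\rho^2:=\langle D^k,\mathcal E_{k-1}D^k\rangle\le\phi_{k-1}-\phi_k .$$
For small $\phi_0$, all iterates are thus interior to $\mathcal U$, and $c\|\mathcal E_{k-1}D^k\|_F\le c\sqrt{\|\mathcal B\|\phi_0}\le\frac14$.

Stationarity of $D^k$ and (5.2) give $\langle\mathcal E_{k-1}D^k,\xi(D^k)\rangle\ge\frac34\phi_k$. Hence
$$\langle\mathcal E_{k-1}D^k,D_*\rangle\ge\rho^2+\tfrac34\phi_k-\tfrac14\phi_k\ge\tfrac12\phi_k .$$
By (2.2), the square of the left side equals $\rho^2(d_{k-1}-d_k)$. It follows that
$$(d_{k-1}-d_k)(\phi_{k-1}-\phi_k)\ge\phi_k^2/4.$$

Put $L_k=\sqrt{d_k\phi_k/(2\kappa)}\le\phi_k$. Then (3.8) yields $L_{k-1}\ge L_k+\nu\phi_k\ge(1+\nu)L_k$. Consequently, $\nu\phi_{k+1}\le L_k\le(1+\nu)^{-k}\phi_0$. ∎

## 6. Conclusion

Keeping past blocks in the Nyström model reduces the number of expensive products per digit from order $\beta/\gamma$ to order $\sqrt{\beta/\gamma}$. With a level search and one regularization step, the method solves every instance of (1.1), and its worst-case cost is optimal in the range described in section 4.

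Several questions remain. We have not shown that Algorithm 1 alone attains the global bound from a random block; for general nonconvex problems, escape from saddle points can be very slow [2]. Corollary 3.6 concerns restarts and does not cover the sliding two-block window tested in [7]. Theorem 5.2 is only local. Finally, an analysis of inexact subproblem solves, as is available for shift-and-invert methods [4], would allow the work on $A$ to be counted as well.
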